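# Locally Fair Partitioning Beyond the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of red and blue voters into districts of size $\sigma$ is *locally fair* if no allowable group contains more than $\sigma/2$ voters of one party who lost in their own districts. Agarwal, Ko, Munagala and Taylor introduced this notion, showed that it can be unattainable on a line, and asked what happens in the plane.

We prove that, for any family of allowable groups, every two-party partition can be made locally fair by swapping voters between neighboring districts, that is, districts that meet a common allowable group. Each voter moves at most once. The new districts need not be allowable themselves, but they stay compact. In any metric space, districts of diameter $\Delta$ become districts of diameter at most $5\Delta$ that are fair against all groups of diameter $\Delta$. For any point set in a convex planar state, a map with connected districts of diameter $\Delta$ becomes such a fair map with connected districts of diameter at most $(7+o(1))\Delta$, though with no bound on perimeter. With $m$ parties, the optimal threshold is $(1-1/m)\sigma$ and the optimal stretch is $\Theta(m)$.

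In contrast, if districts must be connected subgraphs of a grid, or must be convex, then even uniformly spread voters may admit no fair partition. This holds for every population tolerance below one and every supermajority requirement below unanimity.

## 1 Introduction

Voters who lose in their own districts have a concrete grievance if they could have won a different district together. Agarwal, Ko, Munagala and Taylor [1] formalized this as an analog of the core of a cooperative game. They call a voter *unhappy* if the other party wins her district. A partition into districts of about $\sigma$ voters is *locally fair* if no possible district has a majority of unhappy voters from one party.

The basic question about a core-like notion is whether it can be satisfied. The results in [1] concern voters on a line, with intervals as districts. They allow district sizes in $(1\pm\varepsilon)\sigma$ and require a deviation to contain more than $\beta\sigma$ unhappy voters. For $\varepsilon\le 1/5$, existence has a threshold at $\beta=1-\varepsilon$, up to lower-order terms. In particular, when populations must be equal, no $\beta<1$ can be guaranteed.

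The main problem left open in [1] is the extension to two dimensions, including the choice of feasible regions. Its authors suggested that the plane should admit fair partitions for a wider range of parameters, provided that the voters do not lie near a curve.

We show that the answer depends on whether a district may pass *between* nearby voters. If it may, the strictest parameters $(\varepsilon,\beta)=(0,1/2)$ are attainable for every population, at a constant-factor cost in diameter. Under grid contiguity or convexity, no pair $\varepsilon,\beta<1$ can be guaranteed, even for a uniform population.

### 1.1 Our Results

**Repairing any partition.** Fix a two-party partition and any family of allowable groups. Call two districts neighbors if some allowable group meets both. Theorem 3 gives a set of disjoint swaps between neighbors after which the partition is locally fair with $\beta=1/2$. District sizes do not change. Given the neighbor graph, the algorithm runs in linear time, and it never searches for a deviating group.

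The new districts need not belong to the allowable family. However, if the old districts and the allowable groups have diameter at most $\Delta$ in some metric, the new districts have diameter at most $5\Delta$ (Corollary 4). This needs no assumption on dimension or population density. In general metrics, the factor cannot be less than 3 (Proposition 5).

**Contiguous districts.** For a map of a convex planar state, Section 4 realizes the swaps by deforming the map. Districts remain connected, keep their adjacencies, change area arbitrarily little, and have diameter at most $7\Delta+\eta$ for any $\eta>0$ (Theorem 6). Their boundaries may be long.

**Uniform instances.** Section 5 places one voter at each point of a square grid. For all $\varepsilon,\beta<1$, we give a coloring for which every balanced partition into connected subgraphs has a connected deviating group of diameter $O(\sqrt\sigma)$ (Theorem 8). The coloring consists of evenly spaced blue towns in a red countryside. For a second coloring, every balanced convex partition has a deviating thin rectangle (Theorem 9). In these two models the plane is therefore worse than the line.

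**Multiple parties.** With $m$ parties and plurality voting, we obtain $\beta=1-1/m$ using districts that span $O(m)$ steps in the neighbor graph (Theorem 11). The threshold is optimal, and so is the order of the span (Proposition 13).

### 1.2 Related Work

**Local fairness.** The closest works are [1] and its sequel by Ko, Taylor, Agarwal and Munagala [8]. The sequel defines local fairness for connected districts in planar graphs. It proves that auditing and generating fair plans are NP-hard, and finds fair or nearly fair plans on election data. We know of no published worst-case existence theorem beyond the line. Theorem 8 shows that their empirical finding has no worst-case counterpart, even on grids.

**Approximate cores.** Chen, Fain, Lyu and Munagala [4] obtain a core-like guarantee for clustering by relaxing distances by a constant factor. Shah and Viswanathan [11] study approximate cores of balanced graph partitions. In those models, utility comes from distances or graph neighbors. Here it comes from the winner of a district, so serving one group can create a complaint from another.

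**Assignment models.** Measuring compactness by distances goes back at least to Hess et al. [5]. Van Bevern et al. [3] study moving voters into neighboring districts when districts are dissolved. Work on school redistricting [10, 12] seeks proportional or envy-free assignments under geographic constraints.

**Techniques.** Bounding distances by steps in a threshold graph is standard in bottleneck clustering [6]. Section 6 uses greedy capture as in [4], the passing of surplus along a tree as in capacitated clustering [7], and Hamilton's largest-remainder method [2]. Topological statements like Lemma 7 are classical; see Oxtoby [9]. We include a proof of the version we need.

## 2 Preliminaries

Let $X$ be a set of $n$ voters. Until Section 6, each voter is red or blue. A partition $\Pi=\langle\pi_1,\dots,\pi_k\rangle$ of $X$ into nonempty districts is *$\varepsilon$-balanced* if $(1-\varepsilon)\sigma\le|\pi_i|\le(1+\varepsilon)\sigma$ for all $i$. It is *exactly balanced* if this holds with $\varepsilon=0$.

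The color of a district is its majority color, with ties going to blue as in [1]. A voter is *unhappy* if her color differs from that of her district.

**Locally fair partition.** The geometry enters through a family $\mathcal D$ of subsets of $X$, the *allowable groups*.

**Definition 1.** Let $\beta\in[1/2,1]$. A group $D\in\mathcal D$ is *$\beta$-deviating* if it contains more than $\max\{|D|/2,\beta\sigma\}$ unhappy voters of one color. A partition is *$\beta$-locally fair* if it has no $\beta$-deviating group.

As in [1, 8], $D$ need not extend to a full partition. Our positive results bound the number of unhappy voters in $D$ whatever its size. Our negative results use groups of exactly $\sigma$ voters.

**Neighbor graph.** Given an initial partition $\Pi$, the *home* of a voter is the index of her district in $\Pi$.

**Definition 2.** A graph $H$ on $[k]$ is a *neighbor graph* for $(\Pi,\mathcal D)$ if, for every $D\in\mathcal D$, the homes of the voters in $D$ form a clique of $H$.

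The smallest neighbor graph joins $i$ and $j$ exactly when some allowable group meets both $\pi_i$ and $\pi_j$.

## 3 Existence of Locally Fair Partitions

**Theorem 3.** *Let $\Pi$ be a partition of red and blue voters into $k$ districts, each of size at most $\sigma$. Let $H$ be a neighbor graph for $(\Pi,\mathcal D)$. There is a set of pairwise disjoint swaps, each between two voters with adjacent homes, after which every $D\in\mathcal D$ contains at most $\sigma/2$ unhappy voters of each color. At most $k-1$ pairs of districts exchange voters, and the swaps can be computed from $H$ in $O(n+|E(H)|)$ time.*

The natural response to a deviating group is to hand it a nearby district. This makes other voters unhappy, and repeating the response can carry a voter far from home. We avoid that by keeping at most one district in a partly repaired state, and by changing the winner only in untouched districts.

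*Proof.* Each district $i$ has a *label* $\ell(i)$, initially its color. A voter is *misplaced* if her color differs from the label of her current district. Let $u(i)$ be the number of misplaced voters in district $i$.

For adjacent districts $i,j$ with different labels, $\mathsf{Trade}(i,j)$ swaps $\min\{u(i),u(j)\}$ misplaced voters of $i$ with equally many misplaced voters of $j$. Afterwards $u(i)=0$ or $u(j)=0$.

Each district is *fresh*, *active* or *retired*. Initially all are fresh. For a fresh district $c$, let $F(c)$ be the set of its fresh neighbors with label $\ell(c)$, and put
$$U(c)=u(c)+\sum_{i\in F(c)}u(i).$$

**Algorithm.** Repeat the following step until all districts are retired. If no district is active, make a fresh one active. Let $j$ be the active district, and apply the first rule that fits.

1. *Cancel.* If $j$ has a fresh neighbor $c$ with $\ell(c)\ne\ell(j)$, run $\mathsf{Trade}(j,c)$.
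2. *Flip.* If $j$ has a fresh neighbor $c$ with $u(j)+U(c)>\sigma/2$, list $j$ followed by the members of $F(c)$. Then reverse the label of $c$. Let $c$ trade with the listed districts in order, stopping when $u(c)=0$ or the list ends.
3. *Retire.* Retire $j$.

Rule 2 is reached only when all fresh neighbors of $j$ have label $\ell(j)$. Hence every listed district is adjacent to $c$ and has the old label of $c$, so the trades are valid.

After rule 1 or 2, at most one of the districts that traded has $u>0$. For rule 2, if $u(c)>0$ at the end then all its partners have $u=0$, and otherwise only its last partner can have $u>0$. That district, if there is one, becomes or remains active. The other districts that traded are retired.

Every step uses up a fresh district or retires the active one, so the algorithm terminates. Fresh districts are untouched, and retired districts never change again.

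**Each voter moves at most once.** A trade moves a misplaced voter into a district labeled with her color. A label changes only while its district is fresh, hence at most once and before that district receives anyone. So a voter who has moved is never misplaced again. It follows that the swaps are disjoint, that they join adjacent homes, and that every misplaced voter is in her home district.

**Labels equal colors between steps.** A trade preserves the size of a district and does not decrease the number of its voters who match its label. We therefore only need to check a district $c$ that has just been flipped.

If it ends the step with $u(c)=0$, it is unanimous. Otherwise it has received all misplaced voters of the listed districts. In terms of the values before the flip, it then has $u(j)+U(c)>\sigma/2$ voters matching its new label, a strict majority.

Between steps, "misplaced" thus means "unhappy", and $u(i)\le\sigma/2$ for all $i$.

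**Fairness.** Fix $D\in\mathcal D$ and a color $p$. Let $Q$ be the set of homes of the voters of color $p$ in $D$ who are unhappy at the end, and suppose $Q\neq\emptyset$. Then $Q$ is a clique. Each of its districts ends with $u>0$ and with the label opposite to $p$. In particular, each is retired by rule 3.

Consider the step in which the first district $j\in Q$ is retired. If $Q=\{j\}$, the bound $u(j)\le\sigma/2$ finishes the proof.

Otherwise, all districts of $Q\setminus\{j\}$ are fresh at this step. Since rule 1 does not apply, they all have label $\ell(j)$. This is also their final label, so they are never flipped, and their values of $u$ never increase. Take any $c\in Q\setminus\{j\}$. Then $Q\setminus\{j,c\}\subseteq F(c)$. Since rule 2 does not apply,
$$\sum_{i\in Q}u(i)\le u(j)+U(c)\le\sigma/2 .$$
The sum on the left does not increase afterwards, and its final value bounds the number of unhappy voters of color $p$ in $D$.

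**Number of trades and running time.** Charge the trade between $j$ and $c$ to $c$, and each later trade in rule 2 to its participant from $F(c)$. A district is charged only in the step in which it stops being fresh, and the first active district is never charged. So there are at most $k-1$ trades.

We maintain $U$ by updating the neighbors of a district once, when it stops being fresh. While $j$ is active, its label is fixed, and neither $u(j)$ nor any $U(c)$ increases. A neighbor that fails the test of a rule therefore continues to fail it, so one pass through the adjacency list of $j$ per rule suffices. A flip scans the list of $c$ once, and the swaps take $O(n)$ time in total. ∎

**Corollary 4.** *Let $X$ lie in a metric space, and let $\Pi$ be an exactly balanced partition whose districts have diameter at most $\Delta$. In $O(n^2)$ time one can compute an exactly balanced partition such that*

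- *every district has diameter at most $5\Delta$, and*
- *every set of diameter at most $\Delta$ contains at most $\sigma/2$ unhappy voters of each color.*

*It arises from $\Pi$ by disjoint swaps of voters at distance at most $3\Delta$.*

*Proof.* Join $i$ and $j$ if some voter of $\pi_i$ is within distance $\Delta$ of some voter of $\pi_j$, and apply Theorem 3. Voters with adjacent homes are at distance at most $3\Delta$. Every voter in the new district $i$ is within $2\Delta$ of a voter of $\pi_i$. So its diameter is at most $2\Delta+\Delta+2\Delta$. ∎

**Remark.** The initial partition need not be supplied. Khuller and Sussmann [7] give a polynomial-time 6-approximation for choosing $k$ centers among the points, each serving at most $\sigma$ points, so as to minimize the largest service distance. When $n=k\sigma$, its output is exactly balanced. If some exactly balanced partition has diameter at most $\Delta$, this output has diameter at most $12\Delta$. The same repair then gives fairness against sets of diameter $\Delta$, with districts of diameter at most $38\Delta$.

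Some loss in diameter is necessary, even for very weak fairness.

**Proposition 5.** *For every $\sigma\ge3$, there is a metric instance that has an exactly balanced partition of diameter $1$ and the following property. In every exactly balanced partition of diameter less than $3$, some set of diameter $1$ consists of $\sigma$ unhappy red voters.*

*Proof.* Take $\sigma$ disjoint cliques, each with one red and $\sigma-1$ blue voters. Join the red voters into a further clique, and use the shortest-path metric.

Blue voters from different cliques are at distance 3, so they cannot share a district. There are $\sigma$ blue groups and $\sigma$ districts, so every district contains one whole blue group. Hence every red voter is unhappy. ∎

## 4 Contiguous Districts in the Plane

Let the state $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let the voters be distinct points of $\Omega$. A *map* is a partition of $\Omega$ into connected regions, each containing exactly $\sigma$ voters.

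**Theorem 6.** *Let $P_1,\dots,P_k$ be a map whose regions have diameter at most $\Delta$. For every red–blue coloring and every $\eta>0$, there is a homeomorphism $f$ of $\Omega$ such that*

1. *$f(P_1),\dots,f(P_k)$ is a map whose regions have diameter at most $7\Delta+\eta$;*
2. *in this map, every set of diameter at most $\Delta$ contains at most $\sigma/2$ unhappy voters of each color;*
3. *$f$ is the identity outside a set of area less than $\eta$.*

The second dimension is used only in the following lemma, which lets voters pass one another.

**Lemma 7.** *Let $\varphi$ be a permutation of $X$ that moves each point by at most $d$, and let $\eta>0$. Then $\varphi$ extends to a homeomorphism of $\Omega$ that moves each point by at most $d+\eta$ and is the identity outside a set of area less than $\eta$.*

*Proof.* For $x\in X$ and $t\in[0,1]$, put
$$\gamma_x(t)=(1-t)x+t\varphi(x)+t(1-t)v_x .$$
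Here the vectors $v_x$ have length less than $\eta$ and are small enough that the paths stay in $\Omega$. Each path has speed at most $d+\eta$.

Two paths $\gamma_x,\gamma_y$ with $x\neq y$ do not collide at time 0 or 1. A collision at a time in $(0,1)$ forces $v_x-v_y$ to lie on a fixed smoothly parametrized curve, which has area zero. We may therefore choose the vectors so that there are no collisions.

Choose $r>0$ so small that, at every time, the closed disks of radius $r$ about the points $\gamma_x(t)$ are disjoint and lie in $\Omega$. Shrink $r$ until these disks sweep out area less than $\eta$. Let $\psi:\mathbb R^2\to[0,1]$ be smooth and supported in the unit disk, with $\psi(0)=1$. The vector field
$$V(z,t)=\sum_{x\in X}\psi\!\left(\frac{z-\gamma_x(t)}{r}\right)\gamma_x'(t)$$
is smooth, has norm at most $d+\eta$, and vanishes outside the swept set. Each $\gamma_x$ is one of its trajectories. Its flow from time 0 to time 1 is the required homeomorphism. ∎

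*Proof of Theorem 6.* Apply Corollary 4 to the districts $\pi_i=P_i\cap X$, and let $\varphi$ be the product of the swaps. The repaired districts are the sets $\varphi(\pi_i)$, and $\varphi$ moves each voter by at most $3\Delta$.

Extend $\varphi$ to $f$ by Lemma 7, using $\eta/2$. Then $f(P_i)$ is connected and $f(P_i)\cap X=\varphi(\pi_i)$. Its diameter is at most $\Delta+2(3\Delta+\eta/2)$. ∎

## 5 Uniform Instances

The regions of Theorem 6 can use narrow corridors between voters. We now consider two standard models that forbid such corridors. In both, there is one voter at each point of a square grid.

### 5.1 Connected subgraphs

Here districts and allowable groups are connected vertex sets of the grid graph, as in [8]. The obstruction is a conflict between towns and roads. Blue towns that lie in red districts can join up and deviate. If they lie in blue districts, those districts contain long roads of red voters, and the roads can deviate.

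**Theorem 8.** *For every $\beta\in[1/2,1)$, there are a constant $C$ and a periodic coloring of $\mathbb Z^2$ with the following property. Let $\sigma\ge C$ and $N\ge C\sqrt\sigma$. Every partition of the grid $\{0,\dots,N\}^2$ into connected districts of at least $C$ voters has a connected $\beta$-deviating group of exactly $\sigma$ voters. This group lies in a square of side $C\sqrt\sigma$.*

For any $\varepsilon<1$, the theorem covers all $\varepsilon$-balanced connected partitions once $\sigma\ge C/(1-\varepsilon)$. It places no compactness requirement on the districts.

*Proof.* Fix a multiple $q$ of 4 with $q>384/(1-\beta)$. Put $a=q^3$, $s=q^4$ and $C=q^{10}$. Color $(x,y)$ blue if both $x\bmod s$ and $y\bmod s$ lie in $[s/2,s/2+a)$, and red otherwise. Each $s\times s$ block then contains one blue $a\times a$ *town*.

Let $w$ be the least positive multiple of $q$ with $w^2s\ge8\sigma$. Since $\sqrt{8\sigma/s}\ge q$, we have $w^2s\le32\sigma$. The window $W=\{0,\dots,ws\}^2$ contains $w^2$ towns. Its side is less than $6q^2\sqrt\sigma$, so it lies in the grid.

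Let $K$ consist of the vertices of $W$ that have a coordinate divisible by $qs$. The set $K$ is connected and contains the boundary of $W$. Its size satisfies
$$|K|\le2(w/q+1)(ws+1)\le 8w^2s/q\le256\,\sigma/q .$$

It suffices to find a color and a connected set $S\subseteq W$ with $|S|\ge\sigma$, such that all but at most $384\sigma/q$ voters of $S$ are unhappy and have that color. Any connected subset of $S$ of size $\sigma$ is then $\beta$-deviating. Call a town *served* if it meets a blue district.

*Case 1: at least half of the towns in $W$ are not served.* Choose $\lceil\sigma/a^2\rceil$ such towns. This is possible because
$$\lceil\sigma/a^2\rceil\le2\sigma/a^2\le4\sigma/s\le w^2/2 .$$
Together they contain at least $\sigma$ unhappy blue voters. Join each to $K$ by a horizontal path of at most $qs$ vertices. These paths have at most $2\sigma qs/a^2=2\sigma/q$ vertices in total. Let $S$ be the union of $K$, the chosen towns and the paths.

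*Case 2: at least half of the towns in $W$ are served.* Every component of $W\setminus K$ is surrounded by $K$ and has fewer than $(qs)^2=C$ vertices. No district fits inside such a component. So each served town is joined to $K$ by a path that lies in $W$ and in a blue district.

Fix one such path for each served town. Let $S$ consist of $K$, the red vertices on these paths, and the outer ring of vertices of every town that the paths meet. A path enters and leaves a town through its outer ring, and each ring is connected. Hence $S$ is connected.

The red vertices on the paths are unhappy. The rings have at most $4aw^2\le128\sigma/q$ vertices. So all but at most $384\sigma/q$ voters of $S$ are unhappy and red.

Finally, the vertices at $L_\infty$-distance $1,\dots,s/4$ from a town are red, lie in that town's block, and avoid $K$. The town's path visits each of these distances. Therefore $|S|\ge(w^2/2)(s/4)\ge\sigma$. ∎

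### 5.2 Convex districts

Call a partition *convex* if its districts have pairwise disjoint convex hulls. This covers districts cut out by disjoint axis-parallel rectangles or Voronoi cells, the shapes mentioned in [1].

**Theorem 9.** *For all $\varepsilon\in[0,1)$ and $\beta\in[1/2,1)$, there are an integer $\sigma$, a multiple $N$ of $\sigma$, and a coloring of the $N\times N$ grid with the following property. Every $\varepsilon$-balanced convex partition has a $\beta$-deviating axis-parallel rectangle of exactly $\sigma$ voters.*

We use thin red rectangles, each of which needs its own red district. The next lemma forces two of these districts to cross.

**Lemma 10.** *For every integer $M\ge3$, there is a finite family $\mathcal S$ of axis-parallel segments with nonnegative integer endpoints, no two collinear, with the following property. Choose from each segment a subsegment with at least $3/M$ of its length. Then some chosen horizontal and vertical subsegments cross at a point at distance at least $1$ from all four of their endpoints.*

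*Proof.* By van der Waerden's theorem [13], there is a $T$ such that every $M$-coloring of $[T]$ has a monochromatic arithmetic progression with $M+1$ terms. Let $A$ be the number of progressions with $M+1$ terms in $[T]$.

Take the vertical segments $\{x\}\times[0,M(A+1)]$ for $x\in[T]$, and divide their height into $M$ equal bands. For each band and each progression, add a horizontal segment from the first term of the progression to its last. Place these segments at distinct integer heights strictly inside their bands.

Each chosen vertical subsegment spans a whole band. Color $x$ by such a band. We obtain a progression, with difference $d\ge1$, whose chosen vertical subsegments all span the same band.

The horizontal segment for this band and progression has length $Md$, so its chosen subsegment has length at least $3d$. The middle third of this subsegment meets the vertical line through some term of the progression. This is the required crossing. ∎

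*Proof of Theorem 9.* Apply Lemma 10 with $M\ge12/(1-\varepsilon)$. Let $B$ be a common multiple of the lengths of the segments in $\mathcal S$, and put $\sigma=B\lambda$ for a large integer $\lambda$. Implied constants below do not depend on $\lambda$.

Scale $\mathcal S$ by $\lambda$. Thicken each segment of original length $l$ into a *needle*, consisting of $B/l$ consecutive parallel lines of $l\lambda$ grid points each. Every needle is a rectangle with exactly $\sigma$ voters. Take a multiple $N$ of $\sigma$ such that the grid contains all needles. Color the needles red and everything else blue.

Consider an $\varepsilon$-balanced convex partition. Each district contains all grid points in its convex hull. By Pick's formula, its hull has area at most $2\sigma=O(\lambda)$.

Say that a district *follows* a needle if it contains at least $\lambda^{2/3}$ of that needle's voters. Its hull then contains a segment of length $\Omega(\lambda^{2/3})$ along one of the needle's lines. Following two perpendicular needles would force area $\Omega(\lambda^{4/3})$. Following two parallel needles, whose lines are $\Omega(\lambda)$ apart, would force area $\Omega(\lambda^{5/3})$. So, for large $\lambda$, each district follows at most one needle.

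A red district has more than $(1-\varepsilon)\sigma/2$ red voters, so there are $O(1)$ red districts. If some needle is followed by no red district, it has only $O(\lambda^{2/3})$ happy voters. It is then $\beta$-deviating for large $\lambda$, as required.

Suppose instead that each needle is followed by a red district. These districts are distinct. Each has only $O(\lambda^{2/3})$ red voters outside its needle, and hence at least $(1-\varepsilon)\sigma/3$ inside it. Average over the lines of the needle. The district's hull contains a segment on one of them with at least a $(1-\varepsilon)/4\ge3/M$ fraction of the needle's length.

After scaling back by $\lambda$, these are subsegments of the members of $\mathcal S$, each shifted sideways by less than $B/\lambda<1$. By Lemma 10, two of them cross. This contradicts the disjointness of the hulls. ∎

## 6 Multiple Parties

Now let there be $m\ge2$ parties. Each district goes to its plurality party, with ties broken by a fixed order of the parties. Voters of all other parties in the district are unhappy, and Definitions 1 and 2 are unchanged.

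The *span* of a new partition is the largest distance in $H$ between the homes of two voters who share a new district.

**Theorem 11.** *Let $\Pi$ be exactly balanced, and let $H$ be a neighbor graph for $(\Pi,\mathcal D)$. Given $H$, one can compute in polynomial time an exactly balanced partition of span at most $60m+30$ in which every $D\in\mathcal D$ contains at most $(1-1/m)\sigma$ unhappy voters of each party. If every component of $H$ has diameter at least $12m+4$, the bound improves to $\sigma/2$.*

*Proof.* We treat the components separately, so assume that $H$ is connected. We may also assume $\sigma\ge2$. Put $L=6m+2$, $g=\lfloor\sigma/2\rfloor$ and $h=g+1\le\sigma$.

*Case 1: $H$ has diameter less than $2L$.* The span bound holds automatically. Form as many unanimous districts as possible. Each party $p$ is left with $x_p<\sigma$ voters, and $\sum_px_p=t\sigma$ for an integer $t\le m-1$.

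Give one further district to each of the $t$ parties with the largest $x_p$, breaking ties by the fixed order. Put that party's remaining voters in it, and fill these districts with the voters still left. Each district is won by its intended party. Every other party has
$$x_p\le \frac{t\sigma}{t+1}\le\Bigl(1-\frac1m\Bigr)\sigma$$
unhappy voters.

*Case 2: $H$ has diameter at least $2L$.* We first set aside voters who can be placed anywhere without creating a deviation. We then use them to complete districts and to correct populations.

Choose a maximal set of *centers* in $H$ at pairwise distance at least $2L+3$. Assign every vertex to a nearest center to form *clusters*. Each cluster lies within distance $2L+2$ of its center, and contains all vertices within distance $L+1$ of it.

Since the diameter is at least $2L$, each center starts a shortest path $v_0,\dots,v_L$. Call $v_0,v_2,\dots,v_L$ the *depots* of its cluster. There are $3m+2$ of them. They are pairwise nonadjacent, and all their neighbors lie in the cluster.

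**Spare voters.** In each cluster, mark $g$ voters from every depot. For each party $p$, unmark its marked voters one at a time until either none is marked or the number of unmarked $p$-voters in the cluster is divisible by $h$. This unmarks at most $g$ voters per party.

Call the voters who remain marked *spares*. Each cluster has at least $(2m+2)g\ge(m+1)(\sigma-1)$ spares.

**Blocs.** A *bloc* is a set of $h$ voters of one party. If a cluster has a spare of party $p$, divide all its unmarked $p$-voters into blocs, and assign these blocs to that cluster.

Next consider the voters who are neither spares nor in blocs. As long as $h$ of them share a party and have homes in the closed neighborhood of a single vertex $x$, make them a bloc and assign it to the cluster of $x$.

We claim that each $D\in\mathcal D$ contains at most $g$ voters of party $p$ outside the blocs. If $D$ contains no spare of party $p$, this follows from the stopping rule, because the homes of $D$ form a clique. Otherwise $D$ contains such a spare from some depot $v$. Then all homes of $D$ lie in the cluster of $v$, and they include no other depot. In this cluster, the only $p$-voters outside the blocs are spares. Those in $D$ therefore come from $v$, and there are at most $g$ of them.

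It remains to make every voter in a bloc happy.

**Correcting populations.** Assign each voter outside the blocs to her own cluster. Call two clusters adjacent if an edge of $H$ joins them, and root a spanning tree of the resulting graph.

Process the clusters from the leaves upward. Each nonroot cluster passes at most $\sigma-1$ of its own spares to its parent, so that the number of voters assigned to it becomes divisible by $\sigma$. Since $\sigma$ divides the total, the same then holds for the root. Each cluster keeps at least $m(\sigma-1)$ spares.

**Forming districts.** Suppose that $b\geq 1$ blocs of party $p$ are assigned to a cluster. Divide their $bh$ voters as evenly as possible into $\lceil bh/\sigma\rceil\le b$ groups. Each group has between $h$ and $\sigma$ voters. Complete these groups to districts, using at most $\sigma-1$ spares in total. Party $p$ has a strict majority in each.

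There are enough spares to do this for all $m$ parties. Divide the cluster's remaining voters into districts of size $\sigma$ arbitrarily.

**Span.** Centers of adjacent clusters are at distance at most $4L+5$. A spare received from a child therefore has her home within $5L+5$ of the receiving center. Every other voter assigned to the cluster has her home within $2L+3$ of it. The span is thus at most $10L+10=60m+30$. ∎

**Corollary 12.** *With $m$ parties, the existence statements of Corollary 4 and Theorem 6 hold with threshold $(1-1/m)\sigma$ and district diameter $O(m\Delta)$. The new partition need not arise from swaps.*

*Proof.* Use the neighbor graph of Corollary 4. Voters whose homes are $t$ steps apart are at distance at most $(2t+1)\Delta$, which gives the metric statement.

For the planar statement, join the old and new districts of each voter by an edge. This bipartite multigraph is $\sigma$-regular, so it has a perfect matching. Matched districts share a voter. Hence a permutation that maps each old district onto its partner moves voters by $O(m\Delta)$. Apply Lemma 7. ∎

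**Proposition 13.** *Let $m\ge3$.*

1. *For every $\beta\in[1/2,1-1/m)$, some instance has no exactly balanced $\beta$-locally fair partition of any span.*
2. *For every $\beta\in[1/2,1)$, there is an instance on a line in which every exactly balanced $\beta$-locally fair partition has span at least $m-2$.*

*Proof.* For (1), let $m$ divide $\sigma$, give each party $(1-1/m)\sigma$ voters, and allow all groups of size $\sigma$. There are $m-1$ districts, so some party wins none. Any allowable group containing all its voters deviates.

For (2), take $\sigma\ge m$ with $\sigma-1>\beta\sigma$. Place $\sigma$ runs of $\sigma-1$ voters on a line, with the parties of the runs repeating cyclically as $1,\dots,m$. The allowable groups are the intervals of $\sigma$ voters. Let $\Pi$ consist of $\sigma-1$ consecutive such intervals, and let $H$ be the path on them.

In a fair partition, every run has a happy voter, since otherwise an interval containing the run deviates. There are more runs than districts, so happy voters from two runs share a district. They belong to the same party, and are therefore at least $(m-1)(\sigma-1)+1>(m-2)\sigma$ positions apart. Their homes are at distance at least $m-2$ in $H$. ∎

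## 7 Conclusion

For two parties, equal populations and exact local fairness are compatible in every metric space, provided that districts may be a constant factor wider than the initial districts and the groups that challenge them. In the plane, these districts can be drawn as connected regions. Under grid contiguity or convexity, even the weakest form of the guarantee fails.

Several questions remain. The best stretch for two parties in general metrics lies between 3 and 5. Our constructions separate individual voters by party, and we do not know whether constant stretch suffices for indivisible precincts that contain voters of both parties. Finally, Theorem 6 controls diameter but not boundary length. It would be useful to know whether a constant-factor guarantee for perimeter holds for arbitrary populations.
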